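# Independent noise is asymptotically the worst case for sampling stable subspace clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo subspace clustering reads the dimensions of a cluster from a small sample. The analysis of the SEPC algorithm by Olson, Hunn and Lyons assumes that chance agreements in different dimensions are at worst independent. We prove an asymptotic form of this assumption. Call a cluster $k$-stable if giving up points to gain at most $k$ dimensions cannot raise its score. If $k$ and the sample size exceed bounds that we specify, the sample finds the correct dimensions at least as often as it would under independence, up to a small error in the exponent. When $k$ tends to infinity with the number $d$ of irrelevant dimensions, however slowly, this determines the worst-case number of SEPC trials within a factor $1+o(1)$, and independent uniform noise attains it. For fixed density $\alpha$ and score parameter $\beta$, the number is $\Theta((d\log d)^{\log\alpha/\log\beta})$, which exceeds the published bound. The main tool is a sharp lower bound on the probability that two sufficiently spread random sets are disjoint.

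**Keywords** Subspace clustering · Monte Carlo algorithm · Lower bounds · Spread measures · Correlation inequalities

## 1 Introduction

In high-dimensional data, a group of similar objects often agrees in only some of the attributes. Subspace clustering looks for such groups together with their attributes [7]. In the model of Procopiuc, Jones, Agarwal and Murali [13], a set of points *congregates* in a dimension if its values there lie in an interval of length $w$. A cluster $C$ that congregates in exactly the dimensions $D$ has the score

$$\mu(C)=|C|\,\beta^{-|D|},\qquad 0<\beta<1 .$$

We call the remaining dimensions *irrelevant* and write $d$ for their number.

A trial of the SEPC algorithm [9, 10] samples $s$ points and selects the dimensions in which they congregate. It succeeds for $C$ if the points all belong to $C$ and congregate in no irrelevant dimension. To analyze the second condition, Olson, Hunn and Lyons [9, Sect. 3.5] assume that the irrelevant dimensions are independent or positively correlated. They warn that negative correlation could create degenerate data sets, on which every sample fails. We determine how much harm such dependence can do.

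A cluster $C$ is *$k$-stable* if, for every set $T$ of at most $k$ irrelevant dimensions,

$$C'\subseteq C\text{ congregates in all of }T\quad\Longrightarrow\quad |C'|\le\beta^{|T|}|C|. \tag{1}$$

The analysis in [9] uses the case $k=1$. A cluster that no subcluster outscores is $k$-stable for every $k$. A cluster that is optimal among those of density at least $\alpha$ is $k$-stable if its own density is at least $\alpha\beta^{-k}$. Stability limits positive correlation. We show that it also limits the effect of negative correlation.

Draw $s$ points independently and uniformly from $C$. Let $\pi_j$ be the probability that they congregate in the irrelevant dimension $j$, and let $P_s(C)$ be the probability that they congregate in none. Define

$$q_s=s\beta^{s-1}-(s-1)\beta^s,\qquad \Lambda=dq_s .$$

Every 1-stable cluster has $\pi_j\le q_s$. For fixed $\alpha,\beta,\varepsilon$, our results are as follows.

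1. **Independence is nearly the worst case.** We have $P_s(C)\ge\exp(-\sum_j\pi_j-\varepsilon\Lambda)$, provided that $k\ge(\Lambda+1)\operatorname{polylog}(\Lambda+3)$ and $s$ is at least a constant multiple of $\ln\ln(\Lambda+3)$ (Theorem 2). At the best sample size $\Lambda$ is bounded, so a constant $k$ suffices.
2. **The number of trials is determined.** If $k\to\infty$ with $d$, the worst-case expected number of trials at the best sample size is $(1+o(1))\min_s\alpha^{-s}(1-q_s)^{-d}$ (Theorem 3).
3. **The published bound must be raised.** The bound $(1-\beta^s)^d$ used in [9] fails on independent uniform noise. With the parameters analyzed there, the probability that SEPC finds the optimal subspace can tend to zero (Proposition 1).
4. **The stability requirement is nearly optimal.** Degenerate $k$-stable clusters exist whenever $k$ is at most a small constant times $\Lambda/\ln^3d$ (Proposition 2).

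The lower bounds concern SEPC trials, and not arbitrary clustering algorithms. We have not optimized the constants.

Section 2 describes earlier work. Section 3 proves the bound on $P_s(C)$, and Sect. 4 gives the examples and the number of trials. We conclude in Sect. 5.

## 2 Related work

Procopiuc et al. [13] introduced the sampling of discriminating sets in the DOC algorithm. Olson and Lyons [10] narrowed the test from width $2w$ to width $w$, and [9] gives the resulting bound of $O(d^{\log\alpha/\log\beta})$ trials. Without independence, the union bound gives $P_s(C)\ge1-\sum_j\pi_j$. This says nothing once one chance agreement is expected. Harris's inequality [5] would give a product bound, but it requires monotone events on a product space, which a general cluster does not supply.

A random set $A$ is *$\gamma$-spread* if $\Pr(T\subseteq A)\le\gamma^{|T|}$ for every $T$. Alweiss, Lovett, Wu and Zhang [1] showed that a sufficiently spread family has a member inside a typical random set, and hence has two disjoint members. They also note that this can fail unless $1/\gamma$ is roughly logarithmic in the size of the sets. Frankston, Kahn, Narayanan and Park [4] proved the form of this spread lemma that we use. Park and Pham [11] and Pham [12] strengthened it.

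More recently, Li [8] covered a spread set by two dependent product samples. Fang and Wang [3] proved that an independently thinned spread set is dominated by a product measure. These results do not give the probability that two independent spread sets are exactly disjoint. Corollary 1 bounds this probability with the sharp leading term, and we know of no earlier bound that does so.

Our selection rule in Lemma 3 is a standard maximum-entropy coupling. Hua, Song and Tudose [6] used such a coupling for its log-concavity, whereas we use its monotonicity. We also rely on Witsenhausen's theorem on maximal correlation [14].

## 3 Sampling without independence

### 3.1 Preliminaries

Data sets may contain repeated points. We sample with replacement, as in the large-data approximation of [9]. For $s\le|C|$, sampling without replacement can only increase $P_s(C)$, since adding points to a sample never creates a congregating dimension.

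A *$p$-random* set contains each element independently with probability $p$. We use two published results.

**Spread lemma** [4, 11] There is an absolute constant $K\ge2$ with the following property. If a family of sets of size at most $d$ supports a $\gamma$-spread distribution and $K\gamma\ln(2d)\le p\le1$, then a $p$-random set contains a member of the family with probability at least $1/2$.

**Tensorization** [14] Let $(X_j,Y_j)$ be independent pairs. Suppose that $|\operatorname{Cov}(f(X_j),g(Y_j))|\le\kappa\|f\|_2\|g\|_2$ for all $j,f,g$. Then the same inequality holds for functions of the whole vectors $X$ and $Y$.

We first record two consequences of stability.

**Lemma 1** *If $C$ is 1-stable, then $\pi_j\le q_s$ for every irrelevant dimension $j$.*

*Proof* Sort $C$ by coordinate $j$. For $u\in(0,1]$, let $x_j(u)$ be the coordinate of the point in position $\lceil u|C|\rceil$. Give a sampled point in position $i$ a *rank* that is uniform on $((i-1)/|C|,\,i/|C|]$. The ranks of the sample are independent and uniform on $(0,1]$.

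At least $(v-u)|C|$ points lie in $[x_j(u),x_j(v)]$, so (1) gives

$$x_j(v)-x_j(u)\le w\quad\Longrightarrow\quad v-u\le\beta. \tag{2}$$

For $s\ge2$, the smallest and largest ranks have joint density $s(s-1)(v-u)^{s-2}$ on $u<v$ [2]. Its integral over $v-u\le\beta$ is $q_s$. For $s=1$, we have $q_1=1$. □

**Lemma 2** *Let $C$ be $k$-stable and let $T$ be a set of at most $k$ irrelevant dimensions. Then $r$ random points of $C$ congregate in all of $T$ with probability at most $(r^2\beta^{r-1})^{|T|}$.*

*Proof* Call this event $E$. A point other than the first sets a *record* in dimension $j$ if it lies strictly outside the range of the earlier points. Let $N$ count the records in the dimensions of $T$.

Suppose that the earlier points congregate in $T$, with range $[l_j,h_j]$ in dimension $j$. Form a box by choosing $[l_j,l_j+w]$ or $[h_j-w,h_j]$ with an independent fair coin for each $j\in T$. A new point that preserves congregation and sets $i$ records lies in this box with probability at least $2^{-i}$. By (1), every such box contains at most a fraction $\beta^{|T|}$ of $C$. Applying this to each point in turn gives

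$$\mathbb E[2^{-N}\mathbf 1_E]\le\beta^{(r-1)|T|}.$$

Given $E$, the points are exchangeable, so $\mathbb E[N\mid E]\le|T|\sum_{i=2}^r2/i\le2|T|\ln r$. Jensen's inequality yields $\mathbb E[2^{-N}\mid E]\ge r^{-2|T|}$, and the lemma follows. □

### 3.2 Approach

Take two groups of sample points. By Lemma 2, each group congregates in a spread set of irrelevant dimensions. The whole sample fails only if both groups congregate in the same dimension at compatible positions.

We describe this with *labelled sets*. A labelled set $a$ is a subset of $[d]\times[M]$ with at most one element in each column $\{j\}\times[M]$. We write $a_j\subseteq[M]$ for its labels in column $j$, and use the same notation for arbitrary subsets of $[d]\times[M]$. The *support* of $a$ is $\{j:a_j\ne\emptyset\}$. Each column has an arbitrary *conflict* relation on ordered pairs of labels. Two sets of labels conflict if a label of the first conflicts with a label of the second.

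To show that two independent labelled sets are often free of conflicts, we construct a conflict-free coupling with small mutual information. We hide each set inside a sparse random set and couple the two random sets so that they never conflict. The mutual information of the random sets is too large for our purpose. However, their maximal correlation is small. This lets us show that the mutual information of the hidden sets is at most their expected number of conflicts, plus a small error.

### 3.3 A monotone selection rule

**Lemma 3** *Let $A$ be a random labelled set with $\gamma$-spread support. Let $0<\eta\le1/4$, suppose that $p=K\gamma\eta^{-2}\ln(2d)<1$, and put $\omega=p/(1-p)$. There is a joint distribution of a $p$-random set $W\subseteq[d]\times[M]$ and an outcome $A^*$ with the following properties. The outcome is either a labelled set or a failure symbol $\bot$, whose columns are empty.*

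(a) *$A^*\subseteq W$, $\Pr(A^*=\bot)\le\eta$, and $\Pr(A^*=a)\le\Pr(A=a)$ for all $a\ne\bot$.*

(b) *For every column $j$ and every $S\supseteq A^*_j$,*

$$\Pr(W_j=S\mid A^*,W_{<j})\le\omega^{|S\setminus A_j^*|}\,\Pr(W_j=A^*_j\mid A^*,W_{<j}).$$

*Proof* Let $a$ range over the values that $A$ takes with positive probability. Minimize

$$\mathbb E\ln\Big(1+\sum_{a\subseteq W}e^{\theta_a}\Big)-\sum_a\Pr(A=a)\,\theta_a$$

subject to $\theta_a\le\ln(2/\eta)$ for all $a$. The function tends to infinity when any $\theta_a\to-\infty$, so a minimizer exists. Given $W$, select each $a\subseteq W$ with probability proportional to $e^{\theta_a}$, and select $\bot$ with probability proportional to 1.

The derivative of the objective in $\theta_a$ is $\Pr(A^*=a)-\Pr(A=a)$. At the minimizer it is nonpositive, and it vanishes outside $\mathcal G=\{a:\theta_a=\ln(2/\eta)\}$. Hence $\Pr(A^*=\bot)\le\Pr(A\in\mathcal G)$. This proves (a) if $\Pr(A\in\mathcal G)\le\eta$.

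Otherwise, $A$ conditioned on $\mathcal G$ is a $(\gamma/\eta)$-spread subset of $[d]\times[M]$. An $\eta p$-random set then contains a member of $\mathcal G$ with probability at least $1/2$. The set $W$ dominates the union of $\lceil\log_2(2/\eta)\rceil\le1/\eta$ independent such sets, so it contains a member with probability at least $1-\eta/2$. When it does, $\bot$ is selected with probability at most $\eta/2$. This proves (a) in the second case.

For a fixed outcome $a$, including $\bot$, the probability of selecting $a$ is nonincreasing in $W$ on $\{W\supseteq a\}$. Adding a label to $W_j$ multiplies its prior probability by $\omega$. Bayes' rule, after averaging over the later columns, gives (b). □

### 3.4 Avoiding conflicts

**Theorem 1** *Let $A$ and $B$ be independent random labelled sets with $\gamma$-spread supports. Let $\lambda$ be the expected number of columns in which they conflict. Let $0<\eta\le1/4$ and $p=K\gamma\eta^{-2}\ln(2d)$, and suppose that $Mp\le1/8$. Then*

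$$-\ln\Pr(\text{no conflict})\le(1+4\eta)\big(\lambda+100\,dM^3p^{5/2}+3\sqrt\eta\big). \tag{3}$$

*Proof* **Coupling one column.** Let $\varphi$ be the distribution of a $p$-random subset of $[M]$. Throughout, $R$ and $R'$ denote nonempty sets of labels. We have $\varphi(R)=\omega^{|R|}\varphi(\emptyset)$ and

$$z:=\sum_R\omega^{|R|}=(1-p)^{-M}-1\le2Mp\le1/4 .$$

Let $\mathcal K_j$ be the set of pairs $(R,R')$ that conflict in column $j$. Define

$$h_R(S)=\mathbf 1[S=R]-\omega^{|R|}\mathbf 1[S=\emptyset],\qquad \Gamma_j(S,S')=1-\sum_{(R,R')\in\mathcal K_j}h_R(S)h_{R'}(S').$$

If $S$ and $S'$ are nonempty, $\Gamma_j$ is 0 when they conflict and 1 otherwise. If exactly one is empty, $\Gamma_j\ge1$. If both are empty, $\Gamma_j\ge1-z^2$. Each $h_R$ has mean zero under $\varphi$. Thus $\varphi(S)\varphi(S')\Gamma_j(S,S')$ is a conflict-free coupling of two copies of $\varphi$.

For any function $f$, we have $\mathbb E_\varphi[fh_R]=\varphi(R)(f(R)-f(\emptyset))$. Since $\sum_R\varphi(R)=z\varphi(\emptyset)$, the Cauchy–Schwarz inequality gives

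$$\sum_R|\mathbb E_\varphi[fh_R]|\le(\sqrt z+z)\|f\|_2\le2\sqrt z\,\|f\|_2 .$$

Under the coupling, $\operatorname{Cov}(f(S),g(S'))=-\sum_{\mathcal K_j}\mathbb E_\varphi[fh_R]\,\mathbb E_\varphi[gh_{R'}]$. Therefore

$$|\operatorname{Cov}(f,g)|\le4z\|f\|_2\|g\|_2\le8Mp\,\|f\|_2\|g\|_2. \tag{4}$$

**Coupling the sets.** Draw the pairs $(W_j,W'_j)$ independently from these couplings. Use Lemma 3 to select $A^*$ from $W$ and $B^*$ from $W'$, independently given $(W,W')$. Call the resulting distribution $Q$.

Its marginals $Q_1$ on $(A^*,W)$ and $Q_2$ on $(B^*,W')$ are those of Lemma 3, and

$$Q=Q_1Q_2\prod_j\Gamma_j(W_j,W'_j).$$

Inequality (4) holds under $Q$ for any $f(A^*,W)$ and $g(B^*,W')$. To see this, replace $f$ and $g$ by their conditional expectations given $W$ and $W'$, respectively, and apply tensorization.

**Bounding the mutual information.** Put

$$F_j(S)=Q_1(W_j=S\mid A^*,W_{<j}),\qquad u_{j,R}=F_j(R)-\omega^{|R|}F_j(\emptyset),$$

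and define $F'_j$ and $u'_{j,R'}$ from $Q_2$ in the same way. Let

$$Z_j=\sum_{S,S'}F_j(S)F'_j(S')\Gamma_j(S,S')=1-\sum_{\mathcal K_j}u_{j,R}\,u'_{j,R'} .$$

Define a second distribution $\widetilde Q$ as follows. Draw $A^*$ and $B^*$ independently from their marginals. Then, for $j=1,\dots,d$, draw $(W_j,W_j')$ with probabilities $F_j(S)F'_j(S')\Gamma_j(S,S')/Z_j$. A history on which this is undefined has $Q$-probability zero, and we continue from it arbitrarily.

By the chain rule, $Q/\widetilde Q=\prod_jZ_j$ on the support of $Q$. Relative entropy does not increase when we pass to the marginal on $(A^*,B^*)$. Hence

$$I(A^*;B^*)\le\mathbb E_Q\sum_j\ln Z_j\le-\sum_j\sum_{\mathcal K_j}\mathbb E_Q[u_{j,R}\,u'_{j,R'}]. \tag{5}$$

**Evaluating the sum.** Fix $j$ and write $u_{j,R}=f_R-m_R$, where

$$f_R=u_{j,R}\mathbf 1[A^*_j\ne\emptyset],\qquad m_R=-u_{j,R}\mathbf 1[A^*_j=\emptyset].$$

If $A^*_j\neq\emptyset$, then $F_j(\emptyset)=0$ and $f_R=F_j(R)$. Lemma 3(b) therefore gives

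$$0\le f_R\le\omega^{|R|-1}\mathbf 1[A^*_j\ne\emptyset],\qquad0\le m_R\le\omega^{|R|}.$$

Since $\Pr(A_j^*\ne\emptyset)\le\gamma\le p\le\omega$, it follows that

$$\sum_R\|f_R\|_2\le\frac z\omega\sqrt\gamma\le2M\sqrt p,\qquad\sum_R\|m_R\|_2\le2Mp. \tag{6}$$

Moreover, $\mathbb Eu_{j,R}=\mathbb E_\varphi h_R=0$, so $\mathbb Em_R=\mathbb Ef_R$. The same statements hold for the primed variables.

Dropping the nonpositive term $-f_Rf'_{R'}$, we have

$$-u_{j,R}\,u'_{j,R'}\le f_Rm'_{R'}+m_Rf'_{R'}-m_Rm'_{R'}.$$

In each of the three terms, the product of the means is $\mathbb Ef_R\,\mathbb Ef'_{R'}$. The signs leave exactly one copy of this product. By (4) and (6), the covariances contribute at most $3(8Mp)(2M\sqrt p)(2Mp)$ over all of $\mathcal K_j$. Thus

$$-\sum_{\mathcal K_j}\mathbb E_Q[u_{j,R}\,u'_{j,R'}]\le\sum_{\mathcal K_j}\mathbb Ef_R\,\mathbb Ef'_{R'}+96M^3p^{5/2}.$$

The sum on the right is the probability, under the product $Q_1\otimes Q_2$, that $A^*_j$ and $B^*_j$ are nonempty and $W_j$ conflicts with $W'_j$. By Lemma 3(b), $\Pr(W_j\ne A^*_j\mid A^*)\le z$, and likewise for $W'_j$. By Lemma 3(a), the sum is then at most

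$$\Pr(A_j\text{ conflicts with }B_j)+2z\gamma^2 .$$

Since $2z\gamma^2\le4Mp^3$, summing over $j$ in (5) gives

$$I(A^*;B^*)\le\lambda+100\,dM^3p^{5/2}. \tag{7}$$

**Returning to $A$ and $B$.** Consider the event that neither outcome is $\bot$ and the outcomes do not conflict. Under $Q$, it has probability $1-\xi$ with $\xi\le2\eta$. Under the product of the marginals, Lemma 3(a) shows that its probability is at most $P=\Pr(A\text{ and }B\text{ have no conflict})$. Passing to the indicator of this event gives

$$I(A^*;B^*)\ge(1-\xi)\ln(1/P)-H(\xi),$$

where $H$ is the binary entropy in nats. We have $H(\xi)\le H(2\eta)\le3\sqrt\eta$ and $1/(1-\xi)\le1+4\eta$. Together with (7), this proves (3). □

With a single label, the theorem is a statement about ordinary sets.

**Corollary 1** *Let $A$ and $B$ be independent $\gamma$-spread subsets of $[d]$, where $d\to\infty$ and $\gamma=o(\ln^{-5}d)$. Then*

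$$\Pr(A\cap B=\emptyset)\ge\exp\big(-\mathbb E|A\cap B|-o(d\gamma^2)\big).$$

*Proof* Take $M=1$ and $\eta=(\gamma\ln^5(2d))^{1/20}\to0$. Then $p^{5/2}=K^{5/2}\eta^5\gamma^2$ and $\lambda=\mathbb E|A\cap B|\le d\gamma^2$. If $d\gamma^2\ge\eta^{1/4}$, apply (3). Otherwise use the union bound and $-\ln(1-\lambda)\le\lambda+\lambda^2$. □

Two $\gamma$-random sets are disjoint with probability $(1-\gamma^2)^d$, so the coefficient of $\mathbb E|A\cap B|$ cannot be reduced.

### 3.5 Probability of success

**Theorem 2** *For every $\beta\in(0,1)$ there is a constant $c$ with the following property. Let $0<\varepsilon\le1/2$, $\Lambda=dq_s$ and $L=(\ln(\Lambda+3)/\varepsilon)^c$. Suppose that $C$ is $k$-stable with $k\ge(\Lambda+1)L$, and that $\beta^{-s}\ge L$. Then*

$$P_s(C)\ \ge\ \exp\Big(-\sum_j\pi_j-\varepsilon\Lambda\Big)\ \ge\ (1-q_s)^{(1+\varepsilon)d}. \tag{8}$$

*Proof* The second inequality follows from Lemma 1. For the first, assume $d\ge1$ and put $\lambda=\sum_j\pi_j\le\Lambda$.

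Let $t_0=t_0(\beta)$ be a constant large enough for the estimates below. Let $t$ be the least even integer with $t\ge t_0$ and $\beta^{t/500}\le\varepsilon/\ln(\Lambda+3)$. Since $\ln(\Lambda+3)/\varepsilon\ge2$, we can choose $c$ so that $\beta^{-2t}\le L$. Define

$$b=\beta^{t/100},\qquad\ell=\lceil\Lambda\beta^{-2t}\rceil .$$

Then $2t\le s$, $\ell\le k$, $b^{1/5}\le\varepsilon$ and $\ln(2\ell)\le1/b$.

If $\Lambda\le b^{1/4}$, the union bound gives $-\ln P_s(C)\le\lambda+\lambda^2\le\lambda+\varepsilon\Lambda$. We may therefore assume that $\Lambda>b^{1/4}$.

**Removing most dimensions.** Split the sample into a group $S_0$ of $s-t$ points and groups $S_1,S_2$ of $t/2$ points each. Let $J$ be the set of irrelevant dimensions in which $S_0$ congregates. The quantity $q_r\beta^{-r}=1+r(1-\beta)/\beta$ increases with $r$. Lemma 1 and Markov's inequality therefore give

$$\mathbb E|J|\le dq_{s-t}\le\Lambda\beta^{-t},\qquad\Pr(|J|>\ell)\le\beta^t. \tag{9}$$

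Let $\lambda(S_0)$ be the expected number of irrelevant dimensions in which the whole sample congregates, given $S_0$. Its mean is $\lambda$.

**Defining the labels.** Fix $S_0$ with $1\le|J|\le\ell$. Use the ranks from Lemma 1, and divide $(0,1]$ into $G=\lceil1/b\rceil$ equal intervals.

For each $j\in J$ in which $S_1$ congregates, let $A_j$ record the intervals containing the smallest and largest ranks of $S_1$. Leave the other columns empty, and define $B$ from $S_2$ in the same way. These are independent labelled sets with $M=G^2\le4b^{-2}$. Since $|J|\le k$, Lemma 2 shows that their supports are $\gamma$-spread with $\gamma=t^2\beta^{t/2-1}$.

Let $[l_j,h_j]$ be the range of $S_0$ in dimension $j$, and put

$$\Omega_j=\{(u,v)\in(0,1]^2:\ \max(h_j,x_j(v))-\min(l_j,x_j(u))\le w\}.$$

Let $U$ and $V$ be the smallest and largest ranks of $S_1\cup S_2$. The whole sample congregates in $j$ exactly when $(U,V)\in\Omega_j$. A pair of labels determines the cell of the $G\times G$ grid that contains $(U,V)$. Declare the pair a conflict if this cell meets $\Omega_j$. If there is no conflict, the sample congregates in no irrelevant dimension.

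This rounding adds few conflicts. The set $\Omega_j$ is closed under increasing $u$ and decreasing $v$. Each antidiagonal of the grid thus has at most one cell that meets both $\Omega_j$ and its complement. These cells have total area at most $2/G$, and (2) shows that $v-u\le\beta+2/G$ on them. The probability that $(U,V)$ lies in one of them is at most

$$\frac2G\,t^2\Big(\beta+\frac2G\Big)^{t-2}\le\frac12\sqrt b\,\beta^t .$$

**Applying Theorem 1.** Take $\eta=b$ and use the $|J|$ columns of $J$. Then $p\le Kt^2\beta^{-1}b^{47}\le b^{46}$, so $Mp\le1/8$ and

$$100M^3p^{5/2}\le6400\,b^{109}\le\tfrac12\sqrt b\,\beta^t .$$

Given $S_0$, the probability of success is therefore at least $e^{-Y}$, where

$$Y=(1+4b)\big(\lambda(S_0)+|J|\sqrt b\,\beta^t+3\sqrt b\big).$$

This also holds when $J$ is empty. By (9) and $\Lambda>b^{1/4}$, we have $\mathbb EY\le\lambda+5b^{1/4}\Lambda$.

Since $Y\ge0$, Jensen's inequality conditional on $|J|\le\ell$ gives

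$$-\ln P_s(C)\le-\ln(1-\beta^t)+\frac{\mathbb EY}{1-\beta^t}\le\lambda+6b^{1/4}\Lambda\le\lambda+\varepsilon\Lambda .$$

□

If no subcluster outscores $C$, the condition on $k$ is automatic. For fixed $\beta$ and $\varepsilon$, (8) then holds for every $s$ above a constant multiple of $\ln\ln(d+3)$. Such a cluster has at least $\beta^{-d}$ points. When $\Lambda$ is bounded, the theorem needs only a constant $k$, and $k$-stability does not force the cluster to be exponentially large.

## 4 Examples and lower bounds

### 4.1 Uniform noise

Take a large integer $N$ and a set of $N$ equally spaced values, with spacing $w/(\lfloor\beta N\rfloor-1/2)$. An interval of length $w$ holds at most $\lfloor\beta N\rfloor$ of them. Let $C$ be the product of $d$ copies of this set, with one further coordinate that is constant.

Add outliers until there are $\lfloor|C|/\alpha\rfloor$ points. Place each outlier farther than $w$ from every other point in every dimension.

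The cluster $C$ satisfies (1) for all $T$. Any cluster containing an outlier either is a single point or has no congregating dimension. Hence $C$ is optimal among clusters with a congregating dimension. As $N\to\infty$, the probability that a trial succeeds tends to

$$\alpha^s(1-q_s)^d, \tag{10}$$

with or without replacement. Thus (8) is tight apart from $\varepsilon$.

This example also contradicts inequalities (3) and (4) of [9], although its dimensions are independent. Those inequalities use $\beta^s$ for the probability of a chance agreement. That is the probability for one fixed interval, but the sample may fall in any interval of length $w$. For $\beta=1/4$, $d=100$ and $s=4$, the published lower bound on $P_s(C)$ is about $0.67$, while the limiting value is about $0.0055$.

**Proposition 1** *Fix $\alpha,\beta$ and a target failure probability $\varepsilon_0$. Run SEPC with the sample size and number of trials in [9, Theorem 1]. On the data above, with $N$ sufficiently large, the probability that any trial produces the subspace of $C$ is $O(d^{-(1-\beta)\ln4/\ln(1/\beta)})$.*

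*Proof* The parameters are $s=\lceil\log_{1/\beta}((d+1)/\ln4)\rceil$ and at most $1+10\alpha^{-s}\ln(1/\varepsilon_0)$ trials. A sample of distinct points that contains an outlier congregates in no dimension. By (10), the probability in question is therefore $O(e^{-dq_s})$. Since $\beta^{s-1}\ge\ln4/(d+1)$,

$$dq_s\ge ds(1-\beta)\beta^{s-1}\ge\frac{(1-\beta)\ln4}{\ln(1/\beta)}\ln d-O(1).$$

□

### 4.2 Number of trials

For a sample size $s$, consider the supremum of the expected number of trials until success. The supremum is over all $k$-stable clusters with density at least $\alpha$ and at most $d$ irrelevant dimensions. Let $\tau(d,k)$ be its minimum over $s$.

**Theorem 3** *Fix $\alpha,\beta\in(0,1)$ and let $d\to\infty$. For every $k\ge1$,*

$$\tau(d,k)=\Theta\big((d\ln d)^{\log\alpha/\log\beta}\big).$$

*If also $k\to\infty$, then*

$$\tau(d,k)=(1+o(1))\min_{s\ge2}\ \alpha^{-s}(1-q_s)^{-d}.$$

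*Proof* Write $\Phi(s)=\alpha^{-s}(1-q_s)^{-d}$ and let $s_*$ minimize it. By (10), $\tau(d,k)\ge\Phi(s_*)$ for every $k$.

The ratio $q_{s+1}/q_s$ decreases with $s$ from its value $\beta(2-\beta)$ at $s=1$. Hence $q_s-q_{s+1}\ge(1-\beta)^2q_s$. The inequality $\Phi(s_*)\le\Phi(s_*+1)$ gives

$$\ln\frac1\alpha\ \ge\ d\ln\frac{1-q_{s_*+1}}{1-q_{s_*}}\ \ge\ (1-\beta)^2dq_{s_*}.$$

Thus $dq_{s_*}=O(1)$. Since $q_s=\Theta(s\beta^s)$, it follows that $\beta^{-s_*}=\Omega(d\ln d)$. The bound $\Phi(s_*)\ge\alpha^{-s_*}$ now gives the lower bound on the order.

For the upper bound, take the least $s$ with $dq_s\le1/2$. Then $\beta^{-s}=O(d\ln d)$. By Lemma 1 and the union bound, a trial succeeds with probability at least $\alpha^s/2$.

Finally, suppose that $k\to\infty$. Fix $\varepsilon$ and take $s=s_*$. The quantities $\Lambda$ and $L$ in Theorem 2 are bounded, so its hypotheses eventually hold for all the clusters considered. It gives $\tau(d,k)\le e^{O(\varepsilon)}\Phi(s_*)$. Letting $\varepsilon\to0$ completes the proof. □

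### 4.3 Degenerate data sets

The following example shows that the condition on $k$ in Theorem 2 cannot be weakened by more than a polylogarithmic factor in $d$.

**Proposition 2** *For every $\beta\in(0,1)$ there is a constant $c'\ge1$ with the following property. If $d\ge3$, $k\ge1$ and $dq_s\ge c'k\ln^3d$, then some $k$-stable cluster with $d$ irrelevant dimensions has $P_s(C)=0$.*

*Proof* The hypothesis implies that $s=O(\ln d)$. Let $n=\lceil4s^2\beta^{-2k}k\ln(d+1)\rceil$, so that $\ln n=O(k\ln d)$. Form $n$ points by setting each coordinate of point $i$ independently to 0 with probability $\beta'=\beta(1-1/(2s))$, and to $2wi$ otherwise.

Two or more distinct points congregate in a dimension only if they all equal 0 there. Single points satisfy (1), since $\beta^kn\ge1$. For $1\le|T|\le k$, we have $\beta^{|T|}-(\beta')^{|T|}\ge\beta^k/(2s)$. By Hoeffding's inequality, (1) fails for $T$ with probability at most $(d+1)^{-2k}$. There are at most $(d+1)^k$ such sets, so the points form a $k$-stable cluster with probability at least $1/2$.

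We have $(\beta')^s\ge\beta^s/2$. The probability that some $s$ points share no zero coordinate is therefore at most

$$\exp(s\ln n-d\beta^s/2).$$

Here $s\ln n=O(k\ln^2d)$, while $d\beta^s\ge\beta dq_s/s=\Omega(c'k\ln^2d)$. For large $c'$, the probability is below $1/2$. Some outcome is thus a $k$-stable cluster in which every sample congregates in an irrelevant dimension. □

## 5 Conclusion

For sufficiently stable clusters and sufficiently large samples, the independence assumption in the analysis of SEPC holds up to a small error in the exponent. When the stability parameter grows, independent uniform noise is asymptotically the hardest input at the best sample size. The number of trials exceeds the published order by a factor $(\log d)^{\log\alpha/\log\beta}$, and no choice of sample size removes this factor.

Two questions remain. The first is whether Corollary 1 holds for all $\gamma=o(1/\ln d)$. The second is to find the leading constant of $\tau(d,k)$ for a small fixed $k$, where our results give only its order.
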